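# Uniform Stability of $L^p$ Nearest Points in Smoothness Classes and Spline Spaces, with Application to Functional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

To approximate a functional on a compact convex set $U\subset C[a,b]$ by a neural network, Chen and Chen replace an interpolated input by its nearest point in $U$. Nearness is taken in $L^p$, although errors are measured in the uniform norm. We determine the cost of this change of norm. If $U$ is defined by pointwise bounds on the $k$-th derivative, then for every $k$ and every $1<p<\infty$, the $L^p$ nearest point is also a *uniformly* nearest point, up to a factor depending only on $k$ and $p$. This fails when the derivative is bounded in $L^q$, $1<q<\infty$. The main step is a nonlinear extension of Shadrin's theorem (de Boor's conjecture): best $L^p$ approximation by splines is bounded in the uniform norm, *independently of the knots*. The proof rests on a maximum principle and does not assume the case $p=2$.

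**Key words:** Metric projection, uniform norm, splines, de Boor's conjecture, neural networks, functional.

## 1 Introduction

In 1989, Cybenko [1] proved that sigmoidal networks with one hidden layer approximate continuous functions of finitely many variables. Chen, Chen and Liu [2] showed that the sigmoid need only be bounded. In 1993, Chen and Chen [3] passed to continuous functionals on a compact set $U\subset C[a,b]$, which may be taken convex.

Their proof uses an unusual device. The interpolant of a sampled input generally lies outside $U$, where the functional is undefined. Uniformly nearest points need not be unique, so they return to $U$ by the nearest point map $P$ of $L^p[a,b]$; see [3, (31)]. They show by compactness that $P$ is continuous in the uniform norm, and give no estimate. Later quantitative work, such as [4, 5], reconstructs the input in other ways. Nearest point maps onto general compact convex sets can be badly behaved even when only one norm is involved [6].

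Suppose the members of $U$ have bounded $k$-th derivatives, and $z$ is uniformly within $\delta$ of $u\in U$. Then $\|Pz-u\|_p=O(\delta)$, and the usual interpolation inequality gives only
$$\|Pz-u\|_\infty=O(\delta^{kp/(kp+1)}).\tag{1}$$
An integral norm hardly notices a tall, narrow error, so the loss in (1) might be real. This leads to the question: *is the nearest point in $L^p$ also nearly the nearest point in $C[a,b]$?*

For $p=2$ and a spline space in place of $U$, the question is classical. Ciesielski [7] bounded the uniform norm of the orthogonal projector onto piecewise linear functions. In 1973, de Boor [8] conjectured a bound independent of the knots for every degree. Shadrin [9] proved it in 2001, and von Golitschek [10] later gave a shorter proof. Lebair and Shen [11] used Shadrin's theorem to obtain uniform Lipschitz bounds for least squares splines with a nonnegative derivative.

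All these results use the linearity of the orthogonal projector. For $p\ne2$, linearization produces weighted projectors, and these have no uniform bound. We know of no earlier result at general order for $p\ne 2$, either for smoothness classes or for splines with arbitrary knots.

In Section 2 we answer the question affirmatively in both settings, and show that two natural strengthenings are false. Section 3 applies the result to functional networks and dynamical systems.

## 2 Nearest Points Measured in the Uniform Norm

Throughout, $1<p<\infty$, $k\ge1$ is an integer, $d=k-1$, and
$$\varphi(t)=|t|^{p-1}\operatorname{sgn}t.$$
For bounded measurable functions $\alpha\le\beta$ on $[a,b]$, let
$$W=\{u:\ u^{(k-1)}\text{ is absolutely continuous},\ \alpha\le u^{(k)}\le\beta\text{ a.e.}\},$$
$$W_0=\{u\in W:\ u(a)=\dots=u^{(k-1)}(a)=0\}.$$
Both sets are convex and closed in $L^p$, and $W_0$ is compact in $C[a,b]$. For a closed convex set $U\subset L^p[a,b]$, we write $P_Uz$ for its unique nearest point to $z$. By uniform convexity, minimizing sequences converge to $P_Uz$, and $P_U$ is continuous in $L^p$.

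For a set $T$ of $n$ points in $(a,b)$, let $S(T)$ be the space of splines of degree at most $d$ with simple knots in $T$. It is spanned by the polynomials $\Pi_d$ and the functions $(x-t)_+^d$, $t\in T$. Its dimension is $N=n+k$.

### 2.1 Main Results

**Theorem 1** *There is a constant $C(k,p)$, independent of $a,b,\alpha,\beta$, such that for $U=W$ and for $U=W_0$,*
$$\|P_Uz-u\|_\infty\le C(k,p)\,\|z-u\|_\infty,\qquad z\in L^\infty[a,b],\ u\in U.\tag{2}$$
*In particular, $\|z-P_Uz\|_\infty\le(1+C(k,p))\inf_{u\in U}\|z-u\|_\infty$.* □

**Theorem 2** *With the same constant, for every knot set $T$,*
$$\|P_{S(T)}z\|_\infty\le C(k,p)\,\|z\|_\infty,\qquad z\in L^\infty[a,b].\tag{3}$$
□

**Theorem 3** *If $p=2$, then $P_W$ and $P_{W_0}$ are Lipschitz in the uniform norm, with constant $C(k,2)$. If $p\ne2$, $k\ge2$, $\alpha=-1$ and $\beta=1$, then $P_W$ is not Lipschitz on $C[a,b]$.* □

**Theorem 4** *Let $1<q<\infty$ and $U=\{u:\|u^{(k)}\|_q\le1\}$, with or without zero initial conditions. Then (2) holds with no finite constant, whatever $k$ and $p$ are.* □

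### 2.2 Remarks

**Remark 1:** Theorem 2 for $p=2$ is Shadrin's theorem. By duality and interpolation, his theorem also bounds the *linear* orthogonal projector on $L^p$. Theorem 2 concerns a different operator, the *nonlinear* map of best $L^p$ approximation.

**Remark 2:** Take $\alpha=0$ and let $\beta\uparrow\infty$. The nearest points converge in $L^p$ to the nearest point in the closure of the union of these classes. A continuous $k$-convex function is the uniform limit of its Bernstein polynomials, which are $k$-convex. Hence (2) also holds for best $L^p$ approximation from the closed cone of $k$-convex functions, for every continuous $u$ in that cone. The case $k=2$ is convex approximation.

**Remark 3:** For $p=2$, comparison with a spline whose B-spline moments alternate is due to de Boor. The particular spline, its conserved quantity and the lower bound for its moments are due to Shadrin; see [9]. Lemmas 2 and 4 adapt these ideas to $L^p$. The long part of [9] is the upper bound for that spline, which Lemma 3 gives with the exact constant for every $p$. Lemmas 3 and 5 are the new ingredients.

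### 2.3 Proofs of Main Results

The argument has four steps.

**Step 1:** Find a spline $\psi\in S(T)$ such that $\varphi(\psi)$ is orthogonal to the derivatives of all members of $S(T)$.

**Step 2:** Show that $|\psi|$ is largest at an endpoint, and that the B-spline moments of $\varphi(\psi)$ alternate and stay away from zero.

**Step 3:** Compare a best approximation with multiples of $\psi$. This gives Theorem 2.

**Step 4:** Show that, under constraints on the $k$-th derivative, the worst error is itself an unconstrained best spline approximation. This gives Theorem 1.

Sign changes are always counted with zeros ignored. Extend $T$ to a sequence $\tau_1\le\dots\le\tau_{N+k}$ by repeating each of $a$ and $b$ exactly $k$ times. Let $c_1(s),\dots,c_N(s)$ be the coefficients of $s\in S(T)$ in the B-spline basis that sums to one. Let $M_j$ be the $j$-th B-spline rescaled to have integral one. We use these standard facts [12, 13, 14].

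* **(B1)** $\|s\|_\infty\le\max_j|c_j(s)|\le D_k\|s\|_\infty$, where $D_k$ depends only on $k$. Also $c_1(s)=s(a)$ and $c_N(s)=s(b)$. If $s$ vanishes on an interval, some coefficient vanishes. Inserting knots replaces the coefficients by convex combinations of them.
* **(B2)** A spline has at most as many sign changes as its coefficient sequence. Dually, for integrable $h$, the sequence $\int hM_j$ has at most as many sign changes as $h$.
* **(B3)** For $F\in C^k[a,b]$, divided differences satisfy $k!\,[\tau_j,\dots,\tau_{j+k}]F=\int F^{(k)}M_j$.

In Lemmas 1–4 we assume $d\ge1$. Put $S'(T)=\{s':s\in S(T)\}$. This is the space of splines of degree at most $d-1$ on $T$, and it has dimension $N-1$.

We shall use Rolle's theorem in the following form. Let $g\ne0$ be piecewise polynomial. Let $w$ be an $m$-fold primitive of an integrable function having the same sign as $g$, and suppose that $w,\dots,w^{(m-1)}$ vanish at $a$ and $b$. On each piece, either $w$ and $g$ both vanish identically, or $w$ has finitely many zeros. Call a maximal run of consecutive pieces of the second kind a *block*. The functions $w,\dots,w^{(m-1)}$ vanish at both ends of a block. Hence:

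* **(R)** If $w$ has $r$ zeros in the interior of a block, then $g$ has at least $r+m$ sign changes there. It has at least one more if $w$ keeps its sign across one of these zeros.

**Lemma 1** *Let $0\ne s\in S(T)$, and let $h$ be integrable with $\operatorname{sgn}h=\operatorname{sgn}s$. Suppose that $h$ is orthogonal either (i) to $S'(T)$, or (ii) to $S(T\setminus\{t_*\})$ for some $t_*\in T$. Then $s$ has $N-1$ sign changes, and no $c_j(s)$ is zero.*

*In case (i), the $d$-fold primitive of $h$ from $a$ vanishes to order $d$ at $a$ and $b$. Its zeros in $(a,b)$ are exactly the knots, and it changes sign at each of them.* □

**Proof.** Put $m=d$ in case (i) and $m=d+1$ in case (ii), and let
$$w(t)=\frac1{(m-1)!}\int_a^t(t-x)^{m-1}h(x)\,dx.$$
By orthogonality, $w$ vanishes to order $m$ at both endpoints. It also vanishes at every knot, except possibly $t_*$ in case (ii).

Take a block, with $n'$ interior knots. In both cases (R) gives at least $n'+d$ sign changes of $s$ on it. The restriction of $s$ to the block has $n'+d+1$ B-spline coefficients, so by (B2) none of them is zero. In particular, $s$ is nonzero at both ends of the block. Since $s$ is continuous and vanishes on any adjacent piece, the block is $[a,b]$.

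In case (i), a further zero of $w$, or a knot without a sign change, would give $s$ at least $N$ sign changes. This contradicts (B2). □

**Lemma 2** *There is $\psi\in S(T)$ with $|\psi(b)|=1$ and*
$$\int_a^b\varphi(\psi)\,v=0,\qquad v\in S'(T).\tag{4}$$
*No $c_j(\psi)$ is zero, and $\psi$ has finitely many zeros, all simple.* □

**Proof.** The integrals in (4) define an odd continuous map from the unit sphere of $S(T)$ to $\mathbf R^{N-1}$. By the Borsuk–Ulam theorem it has a zero $\psi$. By Lemma 1, all coefficients of $\psi$ are nonzero. Thus $\psi$ vanishes on no interval, and since (4) is homogeneous we may normalize $|\psi(b)|=1$.

For $d=1$ the coefficients are the values at the knots and endpoints, so the zeros are simple. Let $d\ge2$, and suppose $\psi(x_0)=\psi'(x_0)=0$. There are at least $N-1$ zeros of $\psi$. The point $x_0$, together with one extremum between each two consecutive zeros, gives at least $N-1$ zeros of $\psi'$. Between consecutive ones, $\psi'$ is not identically zero. Hence $\psi''$ has at least $N-2$ sign changes. But it lies in a spline space of dimension $N-2$, contrary to (B2). □

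**Lemma 3 (maximum principle)** $\|\psi\|_\infty=1$. □

**Proof.** Put $\omega=|\psi|^{p-2}$. Since the zeros of $\psi$ are simple, $\omega$ is integrable and positive a.e., and $\varphi(\psi)=\omega\psi$ is absolutely continuous with derivative $(p-1)\omega\psi'$.

Fix $y\in(a,b)\setminus T$. Call $g=s+\gamma\mathbf 1_{(y,b]}$, with $s\in S(T)$ and $\gamma\in\mathbf R$, *admissible* if
$$\int_a^b\omega\,g\,v=0,\qquad v\in S'(T).\tag{5}$$
By (4), $\psi$ is admissible.

We claim that *a nonzero admissible $g$ which vanishes at $a$ or at $b$ satisfies $\gamma\ne0$ and $g(y-)g(y+)\le0$.*

By symmetry, assume $g(a)=0$. If the claim fails, then $\gamma=0$ or $g(y-)g(y+)>0$. In either case $g$ can change sign only through zeros at which it is continuous.

By (5), the $d$-fold primitive of $\omega g$ from $a$ vanishes on $T$, and to order $d$ at $a$ and $b$. Take a block $[a',b']$, with $n'$ points of $T$ in its interior. We have $g(a'+)=0$. Indeed, either $a'=a$, or $g$ vanishes just left of $a'$; and in the latter case $a'=y$ forces $\gamma=0$.

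By (R), $g$ alternates in sign at $n'+d+1$ points of the block. From each of these points, move left to the nearest zero of $g$. Just right of that zero, $g'=s'$ takes the sign that $g$ has at the point. Thus $s'$ has at least $n'+d$ sign changes on the block. It belongs there to a spline space of dimension $n'+d$, contrary to (B2). The claim follows.

The functions $g$ form a space of dimension $N+1$, while (5) and $g(a)=0$ impose $N$ conditions. Choose a nonzero solution. By the claim we may normalize $\gamma=1$. The function
$$\tilde g=g-\frac{g(b)}{\psi(b)}\,\psi$$
is admissible, has the same jump, and vanishes at $b$. Applying the claim to both functions gives
$$0\le g(y+)\le1,\qquad 0\le\tilde g(y+)\le1.\tag{6}$$

Now integrate $(\varphi(\psi)g)'$ over $(a,y)$ and $(y,b)$. Both $\psi'$ and $s'$ belong to $S'(T)$, so (4) and (5) give
$$\varphi(\psi(b))\,g(b)-\varphi(\psi(y))=(p-1)\int_a^b\omega\psi'g+\int_a^b\varphi(\psi)s'=0.$$
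Since $\psi(b)\varphi(\psi(b))=1$, it follows from (6) that
$$|\psi(y)|^p=\frac{g(b)}{\psi(b)}\,\psi(y)=g(y+)-\tilde g(y+)\le1.$$
Continuity extends the bound to all of $[a,b]$. □

**Lemma 4** *There is $\kappa=\kappa(k,p)>0$ such that, after replacing $\psi$ by $-\psi$ if necessary,*
$$(-1)^j\int_a^b\varphi(\psi)M_j\ge\kappa,\qquad j=1,\dots,N.\tag{7}$$
□

**Proof.** Let $G$ be the $d$-fold primitive of $\varphi(\psi)$ from $a$, and put
$$H=\frac{|\psi|^p}{p}+\sum_{l=1}^d(-1)^l\psi^{(l)}G^{(d-l)}.\tag{8}$$
Between knots, $H'$ telescopes to $(-1)^d\psi^{(d+1)}G=0$. At a knot only $\psi^{(d)}$ jumps, and its factor $G$ vanishes there. So $H$ is constant, and evaluation at $b$ gives $H=1/p$.

We show that on every knot interval $I$,
$$\frac1{|I|}\int_I|G|\ge\kappa_0|I|^d,\qquad \kappa_0=\kappa_0(k,p)>0.\tag{9}$$
Rescale $I$ to $[0,1]$ and divide $G$ by $|I|^d$. This preserves both $G^{(d)}=\varphi(\psi)$ and $H=1/p$. If (9) failed, there would be such pairs $(\psi_\nu,G_\nu)$ on $[0,1]$ with $\int|G_\nu|\to0$. By Lemma 3, the polynomials $\psi_\nu$ converge along a subsequence. Each $G_\nu$ is the $d$-fold primitive of $\varphi(\psi_\nu)$ from $0$, plus a polynomial of degree less than $d$. The primitives converge in $C^d$. The added polynomials therefore converge in $L^1$, and so in $C^d$. Hence $G_\nu\to0$ in $C^d$, which forces $\psi_\nu\to0$ and $H\to0$. This contradiction proves (9).

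Let $F'=G$ and $\Delta_{i,r}=[\tau_i,\dots,\tau_{i+r}]F$ for $1\le r\le k$. If $\tau_i=\tau_{i+r}$, then $r\le d$ and $\Delta_{i,r}=0$, by the boundary conditions on $G$. The other numbers $\Delta_{i,1}$ are the means of $G$ over the knot intervals, and they alternate in sign by Lemma 1. By induction on $r$, the numbers $\Delta_{i,r}$ alternate weakly in $i$, and
$$|\Delta_{i,r}|=\frac{|\Delta_{i,r-1}|+|\Delta_{i+1,r-1}|}{\tau_{i+r}-\tau_i}\qquad(r\ge2,\ \tau_i<\tau_{i+r}).$$
Let $I$ be the longest knot interval in $[\tau_j,\tau_{j+k}]$. Since $G$ has one sign on $I$, (9) gives
$$|\Delta_{j,k}|\ge\frac{\kappa_0|I|^d}{(\tau_{j+k}-\tau_j)^d}\ge\kappa_0k^{-d}.$$
Now (B3) gives (7). □

**Proof of Theorem 2.**

We prove the stronger estimate
$$\max_j|c_j(P_{S(T)}z)|\le C(k,p)\|z\|_\infty.\tag{10}$$
For $k=1$ it holds with constant $1$, because the best constant on an interval lies between the essential bounds of $z$.

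Let $k\ge2$. By homogeneity, assume $\|z\|_\infty\le1$. The spline $s=P_{S(T)}z$ satisfies $\int\varphi(s-z)M_j=0$ for all $j$. Choose $\rho=\rho(k,p)>0$ so that $|\varphi(t)-\varphi(t')|\le\kappa/2$ whenever $|t|\le1$ and $|t-t'|\le\rho$. For every real $L$ with $|L|\ge1/\rho$, (7) and Lemma 3 show that the numbers
$$\int_a^b[\varphi(L\psi-z)-\varphi(s-z)]M_j=\varphi(L)\int_a^b\varphi(\psi-z/L)M_j$$
alternate strictly in sign.

The function in brackets has the sign of $L\psi-s$. By (B2), $L\psi-s$ has $N-1$ sign changes, so none of its coefficients is zero. Thus $c_j(s)/c_j(\psi)$ differs from every $L$ with $|L|\ge1/\rho$. By (B1) and Lemma 3,
$$|c_j(s)|<|c_j(\psi)|/\rho\le D_k/\rho.$$
This is (10) with $C(k,p)=D_k/\rho$, and (3) follows from (B1). □

We turn to constraints. Let $J_t(s)$ be the jump of $s^{(d)}$ at $t$. Fix $\eta\in L^\infty[a,b]$, and for $e\in S(T)$ put
$$w_e(t)=\frac1{d!}\int_a^b\varphi(\eta-e)(x)\,(x-t)_+^d\,dx.$$

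**Lemma 5** *Suppose that $e\in S(T)$ satisfies*
$$\varphi(\eta-e)\perp\Pi_d,\qquad J_t(e)\,w_e(t)\ge0\quad(t\in T).\tag{11}$$
*Then $\|e\|_\infty\le C(k,p)\|\eta\|_\infty$.* □

**Proof.** The first condition in (11) gives
$$\int_a^b\varphi(\eta-e)s=\sum_{t\in T}J_t(s)w_e(t),\qquad s\in S(T).\tag{12}$$
If $k=1$, take $s=(e-\|\eta\|_\infty)_+$. Its jumps are nonnegative multiples of those of $e$, so (12) is nonnegative. The integrand is negative wherever $s\ne0$. Hence $e\le\|\eta\|_\infty$, and the lower bound follows in the same way.

Let $k\ge2$, and let $E$ be the set of all solutions of (11) in $S(T)$. It is closed. Taking $s=e$ in (12) and using Hölder's inequality gives $\|\eta-e\|_p\le\|\eta\|_p$. So $E$ is compact.

For $e\in E$, let $K(e)=\{t\in T:J_t(e)\ne0\}$. Let $\Psi(e)$ be the largest modulus of the coefficients of $e$ *in the B-spline basis of $S(K(e))$*. Then $\|e\|_\infty\le\Psi(e)$.

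The function $\Psi$ is upper semicontinuous. To see this, let $e_\nu\to e$, and pass to a subsequence on which $K(e_\nu)$ is a fixed set. This set contains $K(e)$, and knot insertion does not increase the largest modulus of the coefficients.

Let $e$ maximize $\Psi$ on $E$, and put $K=K(e)$. We show that $w_e=0$ on $K$. Suppose instead that $w_e(t_*)\ne0$ for some $t_*\in K$. For real $\lambda$, let $e_\lambda$ minimize
$$\frac1p\int_a^b|\eta-s|^p+\int_a^b\varphi(\eta-e)s+\lambda J_{t_*}(s)$$
over $s\in S(K)$. This functional is strictly convex and coercive, so $e_\lambda$ is unique and continuous in $\lambda$. It is characterized by
$$\int_a^b\varphi(\eta-e_\lambda)s=\int_a^b\varphi(\eta-e)s+\lambda J_{t_*}(s),\qquad s\in S(K).\tag{13}$$
In particular, $e_0=e$. Orthogonality to $\Pi_d$ is preserved, the values of $w$ on $K\setminus\{t_*\}$ are unchanged, and the value at $t_*$ changes by $\lambda$. Hence $K(e_\lambda)=K$ and $e_\lambda\in E$ for small $\lambda$ of either sign.

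For $\lambda\ne\mu$, (13) shows that $e_\lambda\ne e_\mu$, and that $\varphi(\eta-e_\mu)-\varphi(\eta-e_\lambda)$ is orthogonal to $S(K\setminus\{t_*\})$. This function has the sign of $e_\lambda-e_\mu$. By Lemma 1(ii), no coefficient of $e_\lambda-e_\mu$ in $S(K)$ is zero. Each coefficient of $e_\lambda$ is therefore continuous and injective in $\lambda$, and so strictly monotone. A small change of $\lambda$ in one direction increases $\Psi$, which is a contradiction.

Thus $w_e=0$ on $K$, which by (12) means that $e=P_{S(K)}\eta$. Estimate (10) gives $\max_E\Psi\le C(k,p)\|\eta\|_\infty$. □

**Proof of Theorem 1.**

First let $U=W$. Divide $[a,b]$ into $n$ equal cells $I_t$, indexed by their midpoints $t\in T_n$. Define
$$W^{(n)}=\Big\{s\in S(T_n):\ \int_{I_t}\alpha\le J_t(s)\le\int_{I_t}\beta\ \text{ for all }t\in T_n\Big\}.$$
For $u\in W$, let $Q_nu$ be the spline with the same derivatives of orders $0,\dots,d$ at $a$, and with jumps $\int_{I_t}u^{(k)}$. Then $Q_n$ maps $W$ onto $W^{(n)}$. Taylor's formula gives $\|Q_nu-u\|_\infty=O(1/n)$, uniformly on $W$.

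Let $v_n$ be the nearest point to $z$ in $W^{(n)}$. Preimages of the $v_n$ under $Q_n$ form a minimizing sequence in $W$, so $v_n\to P_Wz$ in $L^p$.

Fix $u\in W$, and put $e=v_n-Q_nu$ and $\eta=z-Q_nu$. Then $\eta-e=z-v_n$, and optimality gives $\varphi(\eta-e)\perp\Pi_d$. If $w_e(t)>0$, increasing $J_t(v_n)$ would reduce the error. That jump is therefore at its upper bound, and $J_t(e)\ge0$. Likewise, $w_e(t)<0$ implies $J_t(e)\le0$. By Lemma 5,
$$\|v_n-Q_nu\|_\infty\le C(k,p)\|z-Q_nu\|_\infty.$$
Passing to an a.e. convergent subsequence gives (2).

Now let $U=W_0$. Extend $z,\alpha,\beta$ and the members of $W_0$ by zero to $[a-R,b]$. Let $v_R$ be the nearest point to $z$ in the class $W$ of this longer interval. It satisfies (2), with a constant independent of $R$.

The $L^p$ error of $v_R$ is at most $\|z-P_{W_0}z\|_p$. So on $[a-R,a]$ it is a polynomial with bounded $L^p$ norm, and by scaling,
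$$v_R^{(j)}(a)=O(R^{-j-1/p}),\qquad 0\le j\le d.$$
Subtracting the Taylor polynomial at $a$ therefore gives a minimizing family in $W_0$. Hence $v_R\to P_{W_0}z$ in $L^p[a,b]$ as $R\to\infty$, and (2) passes to the limit. □

**Proof of Theorem 3.**

Let $p=2$, and let $v_n,\tilde v_n$ be the nearest points to $z,\tilde z$ in $W^{(n)}$. Let $w,\tilde w$ be formed as above from the residuals $z-v_n$ and $\tilde z-\tilde v_n$. With $e=v_n-\tilde v_n$, optimality gives
$$J_t(e)w(t)\ge0\ge J_t(e)\tilde w(t).$$
Since $\varphi$ is linear, $e$ satisfies (11) with $\eta=z-\tilde z$. Lemma 5 and the same two limits prove the Lipschitz bound.

Now let $p\ne2$, $k\ge2$ and $W=\{|u^{(k)}|\le1\}$. Suppose that $w\ge0$ vanishes to order $k$ at both endpoints, and that $\varphi(r)=(-1)^kw^{(k)}$. For $u\in W$ and $v^{(k)}=1$, we have $\int\varphi(r)(u-v)=\int w\,(u^{(k)}-1)\le0$. Hence
$$P_W(v+r)=v\qquad\text{whenever }v^{(k)}=1.\tag{14}$$

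Let $w_0$ be a B-spline of degree $k$ with simple knots and support $[a,b]$. Its $k$-th derivative is a step function without zeros. Take a small closed interval $I$ in the interior of one step, on which $(-1)^kw_0^{(k)}=c$.

Partition $I$ into cells. Let $\chi$ vanish off $I$, and on each cell let it be a step function with values $\pm1$ that is orthogonal to $\Pi_d$. (The sign of the rescaled Chebyshev polynomial of the second kind of degree $k$ will do.) For $R>0$ with $R\ne2c$, define $r$ by
$$\varphi(r)=(-1)^kw_0^{(k)}+(R-c)\chi.$$
Then $r$ is a step function without zeros. The associated $w$ equals $w_0$ off $I$. If the partition is fine enough, depending on $R$, then $w(t)\ge c'(t-a)^k(b-t)^k$ for some $c'>0$.

Let $\ell$ be an affine function mapping $I$ onto $[-1,1]$, and let $h=\max(-1,\min(\ell,1))$. Let $\pi_\lambda$ be the best $L^p$ approximation to $r+\lambda h$ from $\Pi_d$. By the implicit function theorem, $\pi_\lambda=\lambda\pi+o(\lambda)$, where $\pi\in\Pi_d$ minimizes $\int|r|^{p-2}(h-\pi)^2$.

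Replacing $r$ by $r+\lambda h-\pi_\lambda$ changes $\varphi(r)$ by a uniformly $O(\lambda)$ function orthogonal to $\Pi_d$. So it changes $w$ by $O(\lambda)(t-a)^k(b-t)^k$. For small $\lambda$, (14) gives
$$P_W(v+r+\lambda h)-P_W(v+r)=\pi_\lambda.$$
A Lipschitz bound on $C[a,b]$ would apply to this pair, since $r$ can be approximated in $L^p$ by continuous functions. Its constant would be at least $\|\pi\|_\infty$.

Let $R\to\infty$ if $p>2$, and $R\to0$ if $p<2$. The weight $|r|^{p-2}$ tends to infinity on the set $\{\chi=1\}$, which has measure $|I|/2$. On the other hand,
$$\int|r|^{p-2}(h-\pi)^2\le\int|r|^{p-2}(h-\ell)^2,$$
and the right side does not depend on $R$. Hence $\int_{\{\chi=1\}}(\ell-\pi)^2\to0$, and the Remez inequality gives $\pi\to\ell$ uniformly. Since $\|\ell\|_\infty\ge(b-a)/|I|$ is arbitrarily large, no Lipschitz constant exists. □

**Proof of Theorem 4.**

By scaling, take $[a,b]=[0,2]$, and let $1/q+1/q'=1$. Choose $B,\theta\in C_c^\infty(0,1)$ with
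$$\|B^{(k)}\|_q=\|\theta\|_{q'}=1,\qquad \gamma:=\int B^{(k)}\theta>2^{-1/q}.$$
For $\epsilon\to0$, put $A=\epsilon^{k-1/q}$, and choose integers $n$ with $n^{-k}\asymp A\epsilon^{1/(2p)}$. The functions
$$u_1(x)=AB(x/\epsilon),\qquad u_2(x)=n^{-k}\sum_{j=0}^{n-1}B(n(x-1)-j)$$
belong to $U$. Let $z=u_1+u_2$ and $v=P_Uz$. Comparison with $u_2$ gives $\|v-z\|_p\le\|u_1\|_p=o(n^{-k})$. If (2) held, taking $u=u_1$ would give $\|v-z\|_\infty=O(n^{-k})=o(A)$.

The test functions
$$\theta_1(x)=\epsilon^{-1/q'}\theta(x/\epsilon),\qquad \theta_2(x)=\sum_{j=0}^{n-1}\theta(n(x-1)-j)$$
have disjoint supports and norm one in $L^{q'}$. Moreover, $\|\theta_1^{(k)}\|_1=O(1/A)$ and $\|\theta_2^{(k)}\|_\infty=O(n^k)$. Integration by parts gives $\int v^{(k)}\theta_i=\gamma+o(1)$ for $i=1,2$. Thus $\|v^{(k)}\|_q^q\ge2\gamma^q-o(1)>1$ for small $\epsilon$, contrary to $v\in U$. □

## 3 Application to Networks and Dynamical Systems

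In this section $U=W_0$, with $\alpha=-1$ and $\beta=1$. Let $m\ge k$ and $x_j=a+j(b-a)/m$. For a continuous functional $f$ on $U$, let $\Omega_f$ be its modulus of continuity in the uniform norm.

**Theorem 5** *Let $\sigma$ be bounded, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For every $\epsilon>0$ there is a finite network such that*
$$\Big|f(u)-\sum_i c_i\,\sigma\Big(\sum_{j=0}^m\xi_{i,j}y_j+\theta_i\Big)\Big|\le\Omega_f\big(C(\delta+m^{-k})\big)+\epsilon\tag{15}$$
*for all $u\in U$, all $0\le\delta\le1$, and all data with $|y_j-u(x_j)|\le\delta$. Here $C$ depends only on $k$, $p$ and $b-a$.* □

**Proof.** On each cell, interpolate the data at $k$ consecutive grid points, one of which is an endpoint of that cell. Call the resulting piecewise polynomial $I_my$. The usual interpolation estimate gives $\|I_my-u\|_\infty=O(\delta+m^{-k})$. By Theorem 1,
$$\|P_UI_my-u\|_\infty\le C(\delta+m^{-k}).\tag{16}$$
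The $L^p$ and uniform topologies agree on the compact set $U$, so $y\mapsto f(P_UI_my)$ is continuous. By [2], a network approximates this function within $\epsilon$ on a cube containing all admissible data. Together with (16), this gives (15). □

The rate in (15) can also be reached by other extensions of $f$. The new information is (16): the device of [3] attains that rate for every $p$, without the loss in (1).

**Example 1:**

Consider the system $u^{(k)}=\zeta$, started from rest and driven by an unknown control with $|\zeta|\le1$. We observe $z$ with $\|z-u\|_\infty\le\delta\le1$. Fit the admissible trajectory $v=P_Uz$, which requires no knowledge of $\delta$. Theorem 1 and the Landau–Kolmogorov inequality give
$$\|v^{(j)}-u^{(j)}\|_\infty\le C\delta^{1-j/k},\qquad 0\le j<k.$$
No estimator has a better worst-case order. Indeed, let $B\in C_c^\infty(0,1)$ be nonzero, with $|B|\le1$ and $|B^{(k)}|\le1$. For small $\delta$, both trajectories $\pm\delta B((x-a)\delta^{-1/k})$ are consistent with the observation $z=0$. So the $L^p$ fit recovers every state variable with optimal order, uniformly up to the final time.

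## 4 Conclusion

For classes defined by pointwise bounds on one derivative, the change of norm in the construction of Chen and Chen costs only a constant factor. The reason is that best $L^p$ spline approximation is uniformly bounded, whatever the knots. The conclusion fails for $L^q$ bounds on the derivative, and for $p\ne2$ it cannot in general be improved to a Lipschitz estimate. We have not determined the best constants. The proof also does not cover simultaneous bounds on several derivatives, or functions of several variables.
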